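# Differentiable Statistical Functionals and the Jackknife: A Proof from the Scalar Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao (1988) obtained asymptotic normality, the law of the iterated logarithm and strong consistency of the jackknife variance estimator for a statistic $T(F_n)$ based on i.i.d. data. His assumptions are weak differentiability of $T$ (uniform, for the jackknife), a finite positive asymptotic variance, consistency of the point estimators, and conditions on the metric or on the tails of $F$. We prove these results from the limit theorems for sums of real random variables alone. The deepest ingredient of the original proof, a law of the iterated logarithm for weighted empirical processes, is replaced by applying the ordinary law to one randomly chosen linear statistic. No hypothesis is added. In Shao's metric, the tail condition for the law of the iterated logarithm is relaxed to $\int[F(1-F)]^{1/2}dx<\infty$.

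*Keywords:* Weak differentiability, influence curve, law of the iterated logarithm, jackknife, random linear functional, reflection principle.

## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. real observations with distribution function $F$. A parameter $T(F)$ is commonly estimated by $T(F_n)$, where $F_n$ is the empirical distribution function of the first $n$ observations. For a smooth functional $T$, the error is close to the average of the variables $Z_i=\phi_F(X_i)$, where $\phi_F$ is the influence curve. We assume throughout that $EZ_1=0$ and $0<\sigma^2=EZ_1^2<\infty$, and that all statistics considered are measurable. One then expects

$$n^{1/2}[T(F_n)-T(F)]\to_d N(0,\sigma^2) \tag{1.1}$$

and the law of the iterated logarithm (LIL)

$$\limsup_{n\to\infty}\frac{n^{1/2}[T(F_n)-T(F)]}{\sigma(2\log\log n)^{1/2}}=1\quad a.s. \tag{1.2}$$

Inference also calls for an estimate of $\sigma^2$. Write $F_{ni}$ for the empirical distribution function after $X_i$ is deleted. The jackknife is strongly consistent when

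$$s_J^2=(n-1)\sum_{i=1}^n\Big[T(F_{ni})-n^{-1}\sum_{j=1}^nT(F_{nj})\Big]^2\to\sigma^2\quad a.s. \tag{1.3}$$

The use of differentials for such problems goes back to von Mises (1947). Under Fréchet differentiability in the sup norm, (1.1) and (1.2) are in Serfling (1980, Chapter 6), and Parr (1985) obtained (1.3) under a uniform version of that condition. The main result of Shao (1988) extends all three to weakly differentiable functionals, and in particular to the sum of the sup and $L_1$ metrics. It consists of his Theorems 2.2 and 3.1, with his Proposition 3.1 verifying the condition on the metric. We prove all three statements in full. His further extensions and examples are not reconsidered. For later work on the jackknife, see Shao (1993) and Steland and Chang (2017).

Shao's argument is brief on the page because it quotes three theorems on empirical processes: Kolmogorov's bound in probability, the Chung–Smirnov LIL, and the weighted functional LIL of James (1975). The last is used to bound $\int|F_n-F|dx$ almost surely. That bound is now known under the weaker tail condition used here. It follows from limit theory in Banach spaces (Ledoux and Talagrand, 1991, Chapters 8 and 10) or from maximal inequalities for the LIL (Cuny, 2017); see also Dedecker and Merlevède (2019, Theorem 4.2 and Remark 4.3).

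We use none of these results. The only limit theorems quoted are the scalar strong law of large numbers (SLLN), the scalar central limit theorem, and the theorem of Hartman and Wintner (1941):

> If $\zeta_1,\zeta_2,\ldots$ are i.i.d. real random variables with mean $0$ and variance $\tau^2<\infty$, then $\limsup_n(2n\log\log n)^{-1/2}\sum_{i\le n}\zeta_i=\tau$ a.s.

Shao's proof also uses all three, for the linear part of $T$. The point of this paper is that they control the remainder as well, with no additional exponential inequality, chaining or blocking argument. There are three steps.

(a) The $L_1$ distance is dominated by a Hilbert norm, and a Hilbert norm is the standard deviation of a Gaussian linear functional. The scalar LIL for this one functional, together with Fubini's theorem, replaces James's theorem. This is the principal simplification. Gaussian averaging as a passage from scalars to Hilbert space goes back to Marcinkiewicz and Zygmund (1939), and Stein (1961) used randomization to strengthen almost everywhere statements. We know of no earlier source for the present use. It differs from the Gaussian randomization of Ledoux and Talagrand (1988), which attaches multipliers to the summands.

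(b) The sup distance is compared with a simple random walk for all $n$ at once, so that one inequality gives both of the required bounds. The tools are standard: symmetrization (Pollard, 1984, Chapter II) and Lévy's reflection argument. The closest earlier work we know is Marcus and Zinn (1984), who derive bounded LILs for empirical processes by symmetrization. A reader who grants the two classical sup norm bounds, as Shao does, can omit this step.

(c) The statistic $s_J$ is a multiple of a Euclidean distance, so the triangle inequality replaces the expansion of $s_J^2$ and its cross term. The linearization here is Shao's. His proof of this part was already short, and the gain is modest.

Section 2 treats (1.1) and (1.2), and Section 3 treats (1.3). The estimates for $F_n$ are proved in Section 4.

## 2. Differentiability and limit laws for $T(F_n)$

Let $T$ be a real functional on a convex class $\mathbf F$ of distribution functions that includes $F$ and the point masses, and let $\rho$ be a metric on $\mathbf F$. The two main examples are

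$$\rho_\infty(G,H)=\|G-H\|_\infty,\qquad \rho^*(G,H)=\|G-H\|_\infty+\|G-H\|_1,$$

where $\|h\|_\infty=\sup_x|h(x)|$ and $\|h\|_1=\int|h(x)|dx$. When $\rho^*$ is used, $\mathbf F$ is restricted to distributions with a finite mean. Put

$$R(G,H)=T(G)-T(H)-\int\phi_F\,d(G-H),$$

$$\Delta(G)=\rho(G,F)+|T(G)-T(F)|.$$

The following notions are those of Shao (1988). The quotient $0/0$ is read as $0$.

**Definition 2.1.** (i) $T$ is *$\rho$-weakly differentiable* at $F$ if $R(G,F)/\rho(G,F)\to0$ as $\Delta(G)\to0$.

(ii) $T$ is *uniformly $\rho$-weakly differentiable* at $F$ if $R(G,H)/\rho(G,H)\to0$ as $\Delta(G)+\Delta(H)\to0$.

(iii) The two corresponding notions of *$\rho$-Fréchet differentiability* are obtained by using $\rho(\cdot,F)$ in place of $\Delta$.

The tail condition we need is

$$\int[F(x)(1-F(x))]^{1/2}dx<\infty. \tag{2.1}$$

The next proposition, proved in Section 4, gives the size of $F_n-F$.

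**Proposition 2.1.** Suppose that $\rho=\rho_\infty$, or that $\rho=\rho^*$ and (2.1) holds. Then

$$\rho(F_n,F)=O_p(n^{-1/2})\qquad\text{and}\qquad\rho(F_n,F)=O\big(n^{-1/2}(\log\log n)^{1/2}\big)\quad a.s.$$

**Theorem 2.1.** Suppose that $\rho=\rho_\infty$, or that $\rho=\rho^*$ and (2.1) holds. Let $T$ be $\rho$-weakly differentiable at $F$.

(i) If $T(F_n)\to T(F)$ in probability, then (1.1) holds.

(ii) If $T(F_n)\to T(F)$ a.s., then (1.2) holds.

**Remarks.** (i) This contains Shao's Theorem 2.2 and the sup norm variant stated after it.

(ii) For the LIL with $\rho^*$, Shao assumes $\int[F(1-F)]^{1/2-\delta}dx<\infty$ for some $\delta>0$. This implies (2.1), since $F(1-F)\le1$. The converse fails, for example when $X_1\ge0$ and $1-F(x)=x^{-2}(\log x)^{-3}$ for large $x$.

**Proof.** With $\eta_n=R(F_n,F)/\rho(F_n,F)$,

$$T(F_n)-T(F)=n^{-1}\sum_{i=1}^nZ_i+\eta_n\,\rho(F_n,F).$$

By Proposition 2.1 and the hypothesis, $\Delta(F_n)\to0$, and hence $\eta_n\to0$, in probability in case (i) and a.s. in case (ii). The last term is therefore $o_p(n^{-1/2})$ in case (i) and $o(n^{-1/2}(\log\log n)^{1/2})$ a.s. in case (ii). Apply the central limit theorem and the Hartman–Wintner theorem, respectively, to the $Z_i$. □

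## 3. The jackknife

In this section $\rho$ is any metric for which

$$\rho(F_n,F)\to0\quad a.s.\qquad\text{and}\qquad(n-1)\sum_{i=1}^n\rho^2(F_{ni},F_n)=O(1)\quad a.s. \tag{3.1}$$

The theorem and proposition below are Shao's results with the same numbers.

**Theorem 3.1.** Under (3.1), either of the following conditions implies (1.3).

(i) $T$ is uniformly $\rho$-Fréchet differentiable at $F$.

(ii) $T$ is uniformly $\rho$-weakly differentiable at $F$, and

$$\max_{i\le n}|T(F_{ni})-T(F)|\to0\quad a.s. \tag{3.2}$$

**Proof.** Let $s_Z^2$ be the sample variance of $Z_1,\ldots,Z_n$, with divisor $n-1$. By the definition of $R$,

$$T(F_{ni})=c_n-Z_i/(n-1)+R(F_{ni},F_n),$$

where $c_n$ does not depend on $i$. Now $s_J$ is $(n-1)^{1/2}$ times the Euclidean distance from $(T(F_{ni}))_{i\le n}$ to the line of constant vectors. The triangle inequality gives

$$|s_J-s_Z|^2\le(n-1)\sum_{i=1}^nR^2(F_{ni},F_n). \tag{3.3}$$

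By (3.1), almost surely $F_n$ and $F_{ni}$ tend to $F$ in $\rho$, uniformly in $i$. In case (ii) their $T$-values tend uniformly to $T(F)$ as well, by (3.2) and the identity $F_n=F_{n+1,n+1}$. In both cases $\max_i|R(F_{ni},F_n)|/\rho(F_{ni},F_n)\to0$ a.s., so the right side of (3.3) tends to $0$ a.s. by (3.1). Finally, $s_Z\to\sigma$ a.s. by the SLLN. □

**Proposition 3.1.** Condition (3.1) always holds for $\rho_\infty$. It holds for $\rho^*$ if $EX_1^2<\infty$.

The proof is at the end of the next section.

## 4. Proofs

Let $I_i(x)$ be the indicator of $\{X_i\le x\}$. For $n\ge16$ put $a_n=(n\log\log n)^{1/2}$, so that $a_n\ge n^{1/2}$. The Hartman–Wintner theorem, applied to $\zeta_i$ and to $-\zeta_i$, shows that i.i.d. real variables with mean zero and finite variance satisfy

$$\sup_{n\ge16}|\zeta_1+\cdots+\zeta_n|/a_n<\infty\quad a.s. \tag{4.1}$$

The first lemma is the bounded LIL in Hilbert space. Its statement is well known (Ledoux and Talagrand, 1991, Chapter 8). We show that it follows directly from (4.1).

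**Lemma 4.1.** Let $Y_1,Y_2,\ldots$ be i.i.d. in a real separable Hilbert space, with $EY_1=0$ and $E\|Y_1\|^2<\infty$. Then $S_n=Y_1+\cdots+Y_n$ satisfies $\|S_n\|=O(a_n)$ a.s.

**Proof.** Take an orthonormal basis $(e_k)$ and a sequence $\xi=(\xi_k)$ of i.i.d. $N(0,1)$ variables independent of the $Y_i$. Put

$$\psi_\xi(y)=\sum_k\xi_k\langle y,e_k\rangle,$$

with the value $0$ where the series diverges. For each fixed $y$, the series converges a.s. and has the distribution $N(0,\|y\|^2)$.

First condition on $\xi$. The series for $\psi_\xi(Y_1)$ also converges in mean square, because its terms are orthogonal and their second moments add up to $E\|Y_1\|^2$. Each term has conditional mean zero given $\xi$. So for almost every $\xi$, the variables $\psi_\xi(Y_i)$ are i.i.d. with mean zero and finite variance. Their $n$th partial sum is a.s. $\psi_\xi(S_n)$. By (4.1) and Fubini's theorem,

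$$K=\sup_{n\ge16}|\psi_\xi(S_n)|/a_n<\infty\quad a.s.$$

Now condition on the $Y_i$ instead, and write $P_\xi$ for probability over $\xi$. By Fubini's theorem again, for almost every sequence $(Y_i)$ there is a finite $c$ with $P_\xi\{K\le c\}\ge1/2$. If $S_n\ne0$, the $N(0,\|S_n\|^2)$ density is at most $1/(2\|S_n\|)$, and so

$$\tfrac12\le P_\xi\{|\psi_\xi(S_n)|\le ca_n\}\le ca_n/\|S_n\|.$$

Thus $\|S_n\|\le2ca_n$ for every $n\ge16$. □

**Lemma 4.2.** Let $W_n=\varepsilon_1+\cdots+\varepsilon_n$, where the $\varepsilon_i$ are independent fair signs. For any nonempty set $A$ of positive integers, any numbers $b_n\ge n^{1/2}$ $(n\in A)$ and any $u>0$,

$$P\Big\{\sup_{n\in A}\frac{n\|F_n-F\|_\infty}{b_n}>2u+1\Big\}\le6\,P\Big\{\sup_{n\in A}\frac{|W_n|}{b_n}>u\Big\}. \tag{4.2}$$

**Proof.** By taking increasing limits we may assume that $A$ is finite, with largest element $N$. Define a seminorm on $\mathbf R^N$ by $|y|_A=\max_{n\in A}|y_1+\cdots+y_n|/b_n$. Let primes refer to an independent copy of the sample, and take the signs independent of both samples. Put $V(x)=(\varepsilon_iI_i(x))_{i\le N}$. By right continuity, suprema over $x$ may be restricted to the rationals.

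Let $B$ be the event on the left of (4.2). On $B$, choose the first pair $(n,x)$, in a fixed enumeration of $A\times\mathbf Q$, with $n|F_n(x)-F(x)|>(2u+1)b_n$. Given the original sample, $nF_n'(x)$ has variance at most $n/4$. By Chebyshev's inequality, $n|F_n'(x)-F(x)|\le b_n$ with conditional probability at least $3/4$. Hence

$$\tfrac34P(B)\le P\Big\{\sup_x\big|(I_i(x)-I_i'(x))_{i\le N}\big|_A>2u\Big\}\le2P\Big\{\sup_x|V(x)|_A>u\Big\}.$$

For the second inequality, exchange $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$. This preserves the joint law of the samples and turns the vector in the middle into $V(x)-V'(x)$.

Now fix the sample and reveal the signs in increasing order of $X_i$, breaking ties by index. Let $V_k\in\mathbf R^N$ carry the first $k$ revealed signs in their own positions and zeros elsewhere. Every $V(x)$ is one of $V_0,\ldots,V_N$, and $V_N=\varepsilon=(\varepsilon_i)_{i\le N}$.

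At the first $k$ with $|V_k|_A>u$, reverse all signs not yet revealed and call the resulting vector $\tilde\varepsilon$. If there is no such $k$, set $\tilde\varepsilon=\varepsilon$. This map is an involution of $\{-1,1\}^N$, so $\tilde\varepsilon$ has the law of $\varepsilon$. When $k$ exists, $\varepsilon+\tilde\varepsilon=2V_k$, so $|\varepsilon|_A>u$ or $|\tilde\varepsilon|_A>u$. Therefore

$$P\Big\{\sup_x|V(x)|_A>u\Big\}\le2P\{|\varepsilon|_A>u\},$$

and (4.2) follows since $16/3<6$. □

**Proof of Proposition 2.1.** Consider first the sup norm. With $A=\{n\}$ and $b_n=n^{1/2}$, the right side of (4.2) is at most $6/u^2$, which gives the bound in probability. With $A=\{16,17,\ldots\}$ and $b_n=a_n$, the right side tends to $0$ as $u\to\infty$ by (4.1), which gives the almost sure bound.

For the $L_1$ norm, assume (2.1) and put $w=[F(1-F)]^{1/2}$. Since $F_n(x)$ has mean $F(x)$ and variance $w^2(x)/n$, we have $E\|F_n-F\|_1\le n^{-1/2}\int w$. This gives the bound in probability, as in Shao (1988).

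Next let $v(x)=w(x)+e^{-|x|}$, a positive integrable function, and put $Y_i=(I_i-F)/v^{1/2}$. Then

$$E\int Y_i^2\,dx=\int w^2/v\le\int w<\infty,$$

so the $Y_i$ are i.i.d. centered elements of $L_2(\mathbf R)$ with a finite second moment. By the Cauchy–Schwarz inequality and Lemma 4.1,

$$n\|F_n-F\|_1\le\Big(\int v\Big)^{1/2}\,\|Y_1+\cdots+Y_n\|_{L_2}=O(a_n)\quad a.s.\qquad\square$$

**Proof of Proposition 3.1.** Proposition 2.1 gives $\|F_n-F\|_\infty\to0$ a.s. Also,

$$F_{ni}-F_n=(F_n-I_i)/(n-1)$$

and $\|F_n-I_i\|_\infty\le1$. This settles the case of $\rho_\infty$.

Suppose now that $EX_1^2<\infty$. Splitting the integral at $\pm c$, where $c>0$, gives

$$\|F_n-F\|_1\le2c\|F_n-F\|_\infty+n^{-1}\sum_{i=1}^n(|X_i|-c)^++E(|X_1|-c)^+.$$

Let $n\to\infty$, using the SLLN, and then let $c\to\infty$ through the integers. It follows that $\rho^*(F_n,F)\to0$ a.s.

Since $\|I_j-I_i\|_1=|X_j-X_i|$, we have $\|F_n-I_i\|_1\le|X_i|+m_n$, where $m_n=n^{-1}\sum_{j\le n}|X_j|$. By the SLLN,

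$$(n-1)\sum_{i=1}^n[\rho^*(F_{ni},F_n)]^2\le\frac3{n-1}\sum_{i=1}^n(1+X_i^2+m_n^2)=O(1)\quad a.s.\qquad\square$$
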